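\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Optimal Moment Conditions for Full Spread in the Bayesian Interference Game with Unrestricted Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When selfish wireless systems share a band without knowing each other's channels, it is always an equilibrium for all of them to spread their power evenly. Better equilibria are known when frequency division is offered as the only alternative to this full spread (FS). This paper asks when better equilibria exist if each user may choose any power spectrum on $K$ sub-bands. Fading is flat, interference is treated as noise, and the users' private channel states are independent.

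For two users with interference-to-signal ratios $Z_1,Z_2$, we prove that FS is the only equilibrium if $\E Z_1^2\,\E Z_2^2<\kappa_K$, and we find the largest constant for which this holds for all channel distributions. It equals $1$ for $K=2,3$ and $80/81$ for $K=4$, and it decreases to $3/4$. The same constant gives an optimal spectral radius condition for any number of users. In the other direction, if $\E Z_1\,\E Z_2>1$, then two users have an exact equilibrium that Pareto dominates FS, at every transmit power. Neither order of moments can be improved. For two users in Nakagami fading with direct-link parameters $m_1,m_2$, such equilibria survive arbitrarily weak average interference, at sufficiently high power, if and only if $\min(m_1,m_2)\le1$ or $m_1m_2<4$.
\end{abstract}

\section{Introduction}

Independent systems in an unlicensed band shape their spectra to maximize their own rates. In a flat-fading channel, a flat spectrum is the best reply to flat interference. Mutual full spread (FS) is therefore a Nash equilibrium (NE), although its rates stay bounded as the transmit power grows. It is important to know whether selfish users have any other stable operating point.

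With complete information the answer is governed by the interference-to-signal ratios (ISRs). For two users, FS is the only NE when the product of the ISRs is below one \cite{yu}. Conditions for more users appear in \cite{etkin,luo,scutari}. In particular, it suffices that the ISR matrix have spectral radius below one, whatever the number of sub-bands. The reason is that water-filling is a Euclidean projection, so a user's spectrum is never more uneven than the interference it faces.

Much less is known when the channel gains are private. Adlakha, Johari and Goldsmith \cite{adlakha} formulated the Bayesian game in which each user observes only the gains at its own receiver. They restricted the actions to FS or a single sub-band, and showed that FS is the only symmetric pure NE for identically distributed users. Noam, Leshem and Messer \cite{noam} studied the Bayesian interference game (BIG) in which two users choose between FS and frequency division multiplexing (FDM) on pre-assigned halves of the band. They obtained non-FS $\epsilon$-equilibria at high power when both ISRs are heavy tailed, which in Nakagami fading requires both direct links to have parameter at most one. The Rayleigh case of that game is treated further in \cite{noamR}. In \cite[Sec.~II]{noam} it is observed that FS is not the best spectrum against FDM, and richer actions are set aside as hard to analyze.

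Continuous actions have been studied in related stochastic games. In \cite{lin} the powers do not depend on the gains, which are bounded and must satisfy a weak-interference condition almost surely. In \cite{chaitanya} power is allocated over time under partial information, and equilibria are sought numerically. These results do not decide the following question. If the two-action restriction of the BIG is removed, which features of the fading distribution determine whether the users can divide the band?

We show that two different moments of the ISR matter. A second-moment condition forces FS, for any number of users (Theorem~\ref{th:unique}). Its best constant depends on the number $K$ of sub-bands, and we determine it for every $K$ (Theorem~\ref{th:sharp}). Thus there are two-user channels in which FS is the only NE with two or three sub-bands, but not with four. The cause is that water-filling against \emph{random} interference can amplify unevenness. For two users, a first-moment condition gives an exact non-FS NE at every power (Theorem~\ref{th:exist}). It holds as soon as one direct link is Rayleigh or Rician. Finally, we determine which two-user Nakagami channels have a non-FS NE at arbitrarily weak average interference (Theorem~\ref{th:nak}).

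Section~\ref{sec:model} defines the game and Section~\ref{sec:br} bounds its best response. Section~\ref{sec:ne} contains the uniqueness and existence theorems, and Section~\ref{sec:models} applies them to standard fading models. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Notation and Definitions}

There are $M\ge2$ users and $K\ge2$ equal sub-bands, indexed by $f$. We write $k=K-1$. For $v\in\mathbb R^K$ let
\[
\av{v}=\frac1K\sum_{f=1}^K v_f,\qquad \|v\|^2=\av{v^2},\qquad v_+=\max(v,0).
\]
Operations on vectors act coordinatewise, and a scalar is identified with a constant vector. A spectrum is an element of
\[
\Delta=\{p\in\mathbb R^K:\ p\ge0,\ \av p=1\},
\]
and FS is $p=1$.

When all users play FS, let $X_i>0$ be the signal-to-noise ratio (SNR) of user $i$, and let $Y_{ij}\ge0$ be the interference-to-noise ratio that user $j\ne i$ causes at receiver $i$. The ISR is $Z_{ij}=Y_{ij}/X_i$. The \emph{type} of user $i$ is $(X_i,(Z_{ij})_{j\ne i})$, and lower-case letters denote its realizations. For two users we write $Z_1=Z_{12}$ and $Z_2=Z_{21}$.

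\begin{assumption}
The types of different users are independent, and their distributions are common knowledge.
\end{assumption}

\subsection{The BIG with Unrestricted Spectra}

\begin{definition}
Each user observes only its own type. A strategy $P_i$ is a measurable map from the types of user $i$ to $\Delta$. We also regard $P_i$ as a random spectrum. The payoff of type $(x,(z_{ij}))$ from the spectrum $p$ is
\begin{equation}\label{eq:payoff}
\pi_i(p)=\E\av{\log\Bigl(1+\frac{p}{\nu+N}\Bigr)},\qquad \nu=\frac1x,\qquad N=\sum_{j\ne i}z_{ij}P_j ,
\end{equation}
where the expectation is over the other users' types.
\end{definition}

\begin{definition}
A profile $(P_1,\dots,P_M)$ is a NE if every type of every user maximizes \eqref{eq:payoff} over $\Delta$. The \emph{pure-FS NE} is $P_1=\dots=P_M=1$. Any other NE is called \emph{non-FS}.
\end{definition}

We make two remarks on the model.
\begin{itemize}
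\item The payoff is strictly concave in $p$ and jointly continuous in $p$ and the type. The best response is therefore unique and continuous in the type, and mixed strategies add no equilibria.
\item The game is played once, and users respond to the distribution of $N$. They do not measure $N$ or iterate within a coherence time. The game of \cite{noam} is obtained, up to the normalization of the SNR, by taking $M=K=2$ and allowing only FS and one half of the band to each user.
\end{itemize}

\section{Best Response and Its Amplification}\label{sec:br}

\subsection{Best Response Function}

Ordinary water-filling equalizes the total received power over the active sub-bands. Against random interference, it is the harmonic mean of this power that is equalized. A sub-band with fluctuating interference is thus more attractive than its mean interference suggests. To measure the effect, fix $p\in\Delta$. For a bounded random vector $N\ge0$ and $p_f>0$, define
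\begin{equation}\label{eq:b}
b_f(N)=\min_{\zeta\in\mathbb R}\E\,\frac{(N_f-\zeta)^2}{p_f+N_f},
\end{equation}
and put $b_f(N)=0$ if $p_f=0$.

\begin{lemma}\label{lem:opt}
Let $p$ maximize \eqref{eq:payoff} and let $h=p-1$. If $g\in\mathbb R^K$ satisfies $\av g=0$, and $g_f\le0$ whenever $p_f=0$, then
\begin{equation}\label{eq:opt}
\av{g\,(h+\E N)}\le\av{g_+\,b(N)}.
\end{equation}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:opt}.

\subsection{Bounds on the Best Response}

Define
\begin{equation}\label{eq:kappa}
r=\min\Bigl\{2,\frac{K^2}{(K-1)^2}\Bigr\},\qquad \kappa_K=r-\frac{r^2}{4}.
\end{equation}
Thus $\kappa_2=\kappa_3=1$, $\kappa_4=80/81$, $\kappa_5=975/1024$, and $\kappa_K\downarrow3/4$. For a random spectrum $Q$ define three nonnegative measures of unevenness by
\begin{gather*}
\sigma(Q)^2=\E\|Q-1\|^2,\qquad \tau(Q)^2=\sigma(Q)^2-\E\|(Q-2)_+\|^2,\\
\ell(Q)=\max\{\sqrt{\kappa_K}\,\sigma(Q),\ \tau(Q)\}.
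\end{gather*}
Note that $\ell\le\sigma$. The quantity $\tau$ discounts the peaks of a spectrum that exceed twice the FS level.

\begin{proposition}\label{prop:br}
The best response $p$ of any type of user $i$ to any strategies $P_j$ satisfies
\begin{align}
\sqrt{\kappa_K}\,\|p-1\|&\le\sum_{j\ne i}z_{ij}\,\ell(P_j),\label{eq:br1}\\
\|p-1\|^2-\tfrac12\|(p-2)_+\|^2&\le\Bigl(\sum_{j\ne i}z_{ij}\,\sigma(P_j)\Bigr)^2.\label{eq:br2}
\end{align}
\end{proposition}
\emph{Proof:} See Appendix~\ref{app:br}.

The constant arises as follows. Split the mean-square unevenness of $N$ into a predictable part $B^2=\|\E N-\av N\|^2$ and a random part $V=\av{\Var N}$. Lemma~\ref{lem:opt} with $g=h$, combined with the opponents' power constraints, gives $\|h\|^2\le B\|h\|+V/r$. Under this constraint the minimum of $B^2+V$ is $\kappa_K\|h\|^2$.

This argument alone loses a factor $\kappa_K$ at every response. Proposition~\ref{prop:br} shows that the loss occurs only once in two consecutive responses. By \eqref{eq:br2}, a response can amplify unevenness only by forming high peaks. By \eqref{eq:br1}, those peaks are discounted in the next response, since an opponent can do no more than leave a sub-band.

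\section{NE Points of the BIG with Unrestricted Spectra}\label{sec:ne}

As in the two-action game \cite[Prop.~3]{noam}, the pure-FS NE is the worst one for everybody.

\begin{proposition}\label{prop:pareto}
In every NE, each type of each user obtains at least its pure-FS payoff. In a non-FS NE of the two-user game, each type with positive ISR obtains strictly more.
\end{proposition}
\emph{Proof:} See Appendix~\ref{app:unique}.

\subsection{Uniqueness of the Pure-FS NE}

Let $\Gamma$ be the $M\times M$ matrix with zero diagonal and $\Gamma_{ij}=(\E Z_{ij}^2)^{1/2}$ for $i\ne j$. Let $\rho(\Gamma)$ be its spectral radius. The next two theorems are the main result.

\begin{theorem}\label{th:unique}
Suppose that the ISRs have finite second moments and
\begin{equation}\label{eq:cond}
\rho(\Gamma)^4<\kappa_K .
\end{equation}
Then the pure-FS NE is the only NE, for all SNR distributions. Simultaneous best-response iteration converges to it from every profile, geometrically in mean square. For two users, \eqref{eq:cond} reads
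\[
\E Z_1^2\;\E Z_2^2<\kappa_K .
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:unique}.

\begin{theorem}\label{th:sharp}
For every $K\ge2$, $M\ge2$ and $\epsilon>0$, there is a channel distribution with bounded gains and $\rho(\Gamma)^4<\kappa_K+\epsilon$ that has a non-FS NE.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:sharp}.

For $K\ge4$ the extremal channels have a weak user and a strong user. The weak user puts all its power in one sub-band. The strong user usually lowers its power there only slightly, but on rare occasions it vacates the sub-band. The chance of a clean sub-band keeps the weak user in place. Since $\kappa_4<\kappa_3=\kappa_2$, the two theorems together give channels that have a non-FS NE with four sub-bands and none with two or three.

\subsection{Existence of Non-FS NE Points}

Let $M=2$ and $u=(1,-1/k,\dots,-1/k)$. Consider profiles of the form
\begin{equation}\label{eq:two}
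P_1=1+Su,\quad 0\le S\le k,\qquad\qquad P_2=1-Tu,\quad 0\le T\le1,
\end{equation}
where $S$ and $T$ are functions of the respective types. When $S=k$, user 1 transmits only in sub-band 1. When $T=1$, user 2 transmits only in the other sub-bands. These are the FDM actions. As in \cite{noam}, the users must agree beforehand on the labeling of the sub-bands.

\begin{theorem}\label{th:exist}
Let $M=2$, let $\E Z_1,\E Z_2\in(0,\infty]$, and suppose that
\[
\E Z_1\;\E Z_2>1 .
\]
There is an $\epsilon>0$, depending only on the two ISR distributions, such that for every $K$ and all SNR distributions the game has a NE of the form \eqref{eq:two} with
\begin{equation}\label{eq:lower}
S\ge\min(k,\epsilon Z_1),\qquad T\ge\min(1,\epsilon Z_2).
\end{equation}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:exist}.

This NE is exact, with deviations allowed to all of $\Delta$. The constant $1$ cannot be lowered, as deterministic gains show \cite{yu}. By \eqref{eq:lower}, each user chooses pure FDM whenever its ISR exceeds a level that does not depend on the SNR.

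\section{The Game in Common Channel Models}\label{sec:models}

In this section $M=2$, $X_i=\bar pG_i$ and $Z_i=\gamma_iG_i'/G_i$. The four fading gains $G_1,G_1',G_2,G_2'$ are independent and positive, with unit mean. The parameter $\bar p$ is the average SNR, and $\gamma_i>0$ is the ratio of average interference power to average signal power.

\subsection{Rayleigh and Rician Channels}

If a direct link is Rayleigh or Rician, the density of $G_i$ is continuous and positive at zero, so $\E Z_i=\infty$. By Theorem~\ref{th:exist}, one such link suffices for a non-FS NE, for all $\gamma_1,\gamma_2$ and $\bar p$.

If both direct links are of this kind, the gain over pure FS is unbounded in $\bar p$. Indeed, each user's opponent vacates a sub-band with probability at least
\[
a=\min\{\Pr(Z_1\ge k/\epsilon),\ \Pr(Z_2\ge1/\epsilon)\}>0,
\]
which does not depend on $\bar p$. A type $(x,z)$ is free to play FS, so its equilibrium payoff is at least $(a/K)\log(1+x)$. Its pure-FS payoff is at most $\log(1+1/z)$.

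\subsection{Nakagami Channels}

Let $G_i$ and $G_i'$ have gamma distributions with shapes $m_i$ and $m_i'$. Then
\[
\E Z_i=\frac{\gamma_i\,m_i}{m_i-1}\quad(m_i>1),\qquad
\E Z_i^2=\frac{\gamma_i^2\,m_i^2\,(1+1/m_i')}{(m_i-1)(m_i-2)}\quad(m_i>2),
\]
and these moments are infinite otherwise. This makes Theorems~\ref{th:unique} and~\ref{th:exist} explicit. For weak interference we can also settle the cases that lie between them.

\begin{theorem}\label{th:nak}
Fix $K\ge2$ and the four shape parameters.
\begin{enumerate}
\item[(a)] If $\min(m_1,m_2)\le1$, a non-FS NE exists for all $\gamma_1,\gamma_2$ and $\bar p$.
\item[(b)] If $m_1m_2<4$, then for all $\gamma_1,\gamma_2$ a non-FS NE exists for all sufficiently large $\bar p$.
\item[(c)] If $\min(m_1,m_2)>1$ and $m_1m_2\ge4$, there is a $\gamma_0>0$ such that the pure-FS NE is the only NE for all $\gamma_1,\gamma_2\le\gamma_0$ and all $\bar p$.
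\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:nak}.

The classification does not involve $K$ or the fading of the cross links. It also shows that the orders of the moments in Theorems~\ref{th:unique} and~\ref{th:exist} are optimal, whatever constants are allowed.

\begin{corollary}
Fix $K\ge2$. For $0<\alpha<2$, there are Nakagami channels with a non-FS NE for which $\E Z_1^\alpha\,\E Z_2^\alpha$ is arbitrarily small. For $\alpha>1$, there are Nakagami channels with no non-FS NE for which this product is infinite.
\end{corollary}
\emph{Proof:} Take $\gamma_1,\gamma_2$ small. For the first claim use (b) with $\max(1,\alpha)<m_1=m_2<2$. For the second use (c) with $m_1=\alpha$ and $m_2=4$. \hfill$\Box$

\section{Conclusions}

Frequency division under incomplete information does not depend on limiting the users to two actions. With arbitrary spectra, two users can sustain a non-FS NE whenever the product of their mean ISRs exceeds one. They cannot do so when the product of the mean-square ISRs is below $\kappa_K$. Both constants and both orders of moments are optimal over all fading distributions, and the uniqueness condition extends to any number of users.

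For an individual distribution the two conditions are sufficient, not necessary. Between them the outcome depends on finer properties of the fading, which we determined for weakly interfering Nakagami channels. We have not described all non-FS equilibria, and our general existence results concern two users.

\appendix

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Let $W_f=p_f+\nu+N_f$, and let $H_f=1/\E[1/W_f]$ be its harmonic mean. The partial derivative of the payoff in $p_f$ is $1/(KH_f)$. Hence there is a $\lambda$ such that $H_f\ge\lambda$ for all $f$, with equality when $p_f>0$. The conditions on $g$ give $\av{gH}\le\lambda\av g=0$.

Expanding the square and minimizing in $\zeta$ gives
\[
\E W_f-H_f=\min_\zeta\E\frac{(W_f-\zeta)^2}{W_f}.
\]
(Variance bounds on this difference of means are classical; see \cite{mercer}.) The right side is nonnegative, and since $\nu>0$ it is at most $b_f(N)$ when $p_f>0$. Therefore
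\[
\av{g(h+\E N)}=\av{g\,\E W}\le\av{g(\E W-H)}\le\av{g_+b(N)}.
\]
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:br}}\label{app:br}

We need two lemmas. The first is the source of the dependence on $K$. We read $(1-1/p_f)_+$ as $0$ when $p_f=0$.

\begin{lemma}\label{lem:quad}
If $p\in\Delta$ and $\av\xi=0$, then
\[
\av{(1-1/p)_+\,\xi^2}\le(k/K)^2\|\xi\|^2 .
\]
Moreover, $(1-1/p_f)_+>(k/K)^2$ for at most one $f$.
\end{lemma}

\emph{Proof:} Let $\mu=1-(k/K)^2=(2K-1)/K^2$ and $q_f=\max(1,p_f)$. We must show that $\sum_f(1/q_f-\mu)\xi_f^2\ge0$. A coefficient is negative only if $p_f>1/\mu$. Since $1/\mu>K/2$, this happens for at most one $f$, which proves the last assertion.

We may thus assume that $p_1>1/\mu$. Then $q_f<1/\mu$ for $f\ge2$. Put $s=K-p_1$ and, for $0\le t\le s$,
\[
\phi(t)=\frac{\max(1,t)}{1-\mu\max(1,t)},\qquad \psi(t)=\frac{K-t}{\mu(K-t)-1}.
\]
The required inequality is $\xi_1^2/\psi(s)\le\sum_{f\ge2}\xi_f^2/\phi(p_f)$. Since $\xi_1=-\sum_{f\ge2}\xi_f$, by the Cauchy--Schwarz inequality it suffices to show that $\sum_{f\ge2}\phi(p_f)\le\psi(s)$.

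The function $\phi$ is convex and $\sum_{f\ge2}p_f=s$, so
\[
\sum_{f\ge2}\phi(p_f)\le k\phi(0)+\phi(s)-\phi(0).
\]
Now $k\phi(0)=K^2/k=\psi(0)$. Also, $\mu K\le2$ gives $0<\mu(K-t)-1\le1-\mu t$, and hence
\[
\phi'(t)\le(1-\mu t)^{-2}\le(\mu(K-t)-1)^{-2}=\psi'(t)\qquad(t\ne1).
\]
Integrating over $[0,s]$ completes the proof. \hfill$\Box$

\begin{lemma}\label{lem:one}
Let $p\in\Delta$, $h=p-1$ and $z\ge0$. Let $Q$ be a random spectrum and $N=zQ$. Suppose that
\begin{equation}\label{eq:hyp}
\av{h(h+\E N)}\le\av{h_+b(N)}.
\end{equation}
If $z\le1$, then $\|h\|\le z\sigma(Q)$. If $z>1$, then $\sqrt{\kappa_K}\,\|h\|\le z\tau(Q)$. In both cases $\sqrt{\kappa_K}\,\|h\|\le z\ell(Q)$.
\end{lemma}

\emph{Proof:} Let $\hat r=2$ if $z\le1$, and $\hat r=r$ if $z>1$. Define
\[
\eta=N-z,\qquad y=\frac{\hat r}2h,\qquad w=\min(y,z),\qquad
R=(\eta+y)^2-\frac{2y_+}{p+N}(\eta+w)^2,
\]
where the last term is zero in sub-bands with $y_f\le0$. Multiply \eqref{eq:hyp} by $\hat r$ and take $\zeta=z-w_f$ in \eqref{eq:b}. This gives
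\[
\hat r\|h\|^2+2\av{y\,\E\eta}\le\E\|\eta+y\|^2-\E\av R ,
\]
that is,
\begin{equation}\label{eq:master}
\Bigl(\hat r-\frac{\hat r^2}4\Bigr)\|h\|^2\le z^2\sigma(Q)^2-\E\av R .
\end{equation}

We now fix a realization of $Q$ and bound $R$, omitting the sub-band index. In a sub-band with $y>0$ we claim that
\begin{equation}\label{eq:R}
R\ge(\eta+w)^2\,\frac{1+N-w}{1+N+w}.
\end{equation}
Indeed, $p\ge1+y$ there, so
\[
R\ge(\eta+y)^2-\frac{2y(\eta+w)^2}{1+y+N}.
\]
For $y\le z$ this is \eqref{eq:R}. For $y\ge z$ we have $\eta+w=N$, and the derivative of the right side in $y$ is
\[
2(N-z+y)-\frac{2N^2(1+N)}{(1+y+N)^2}\ge0 .
\]
The right side is therefore at least its value at $y=z$, which again gives \eqref{eq:R}.

If $z\le1$, then $w\le1$, so $R\ge0$ in every sub-band. The first assertion follows from \eqref{eq:master}.

Now let $z>1$. We use three facts.

(i) \emph{$\av R\ge0$, and at most one coordinate of $R$ is negative.} We have $|\eta+w|\le|\eta+y|$, because $0\le\eta+w\le\eta+y$ when $y>z$. Hence
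\[
R\ge\bigl(1-r(1-1/p)_+\bigr)(\eta+y)^2 .
\]
Since $\av{\eta+y}=0$ and $r\le(K/k)^2$, Lemma~\ref{lem:quad} gives both statements.

(ii) \emph{Every coordinate of $R$ is at least $-(z-1)^2$.} If $R<0$, then $y>0$, and \eqref{eq:R} forces $0\le N<w-1$. As $w\le z$, it follows that $1-z\le\eta+w\le N\le z-1$. The fraction in \eqref{eq:R} has absolute value at most one.

(iii) \emph{If $N>2z$, then $R\ge(N-2z)^2+(z-1)^2$.} Here $\eta>z>1$. If $y\le0$, then $R=(\eta+y)^2\ge(\eta-1)^2$, since $y\ge-1$. If $y>0$, then $1+N-w\ge\eta$, so
\[
\frac{1+N+w}{1+N-w}\le1+\frac{2w}{\eta}\le\frac{(\eta+w)^2}{\eta^2},
\]
and \eqref{eq:R} gives $R\ge\eta^2\ge(\eta-1)^2$. Finally, $\eta-1$ is the sum of the positive numbers $N-2z$ and $z-1$.

These facts imply that
\[
\av R\ge\|(N-2z)_+\|^2=z^2\|(Q-2)_+\|^2 .
\]
If no sub-band has $N>2z$, this is (i). Otherwise the surplus $(z-1)^2$ in (iii) covers the only possible negative coordinate, by (i) and (ii). Substituting in \eqref{eq:master} gives $\kappa_K\|h\|^2\le z^2\tau(Q)^2$. \hfill$\Box$

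\emph{Proof of \eqref{eq:br1}:} Keep the best response $p$ fixed. The function $(n,\zeta)\mapsto(n-\zeta)^2/(p_f+n)$ is jointly convex, so each $b_f$ is convex in $N$. Hence
\[
F(N)=\av{h_+b(N)}-\av{h(h+\E N)}
\]
is convex. Let $\epsilon>0$ and, with sums over $j\ne i$, put
\[
L=\sum_j\bigl(z_{ij}\ell(P_j)+\epsilon\bigr),\qquad
\lambda_j=\frac{z_{ij}\ell(P_j)+\epsilon}{L},\qquad
N^{(j)}=\frac{z_{ij}}{\lambda_j}P_j .
\]
The actual interference is the convex combination $N=\sum_j\lambda_jN^{(j)}$. Lemma~\ref{lem:opt} with $g=h$ gives $F(N)\ge0$, so $F(N^{(j)})\ge0$ for some $j$. Lemma~\ref{lem:one} then gives
\[
\sqrt{\kappa_K}\,\|h\|\le z_{ij}\ell(P_j)/\lambda_j\le L .
\]
Let $\epsilon\to0$.

\emph{Proof of \eqref{eq:br2}:} For $s\in[0,1]$ let $v=(p/2-1+s)_+$. The continuous function $\av v-s$ is nonnegative at $s=0$ and equals $-1/2$ at $s=1$. Choose $s$ with $\av v=s$, and set
\[
g=h+s-v=\min(p-1+s,\ p/2).
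\]
Then $\av g=0$ and $g\le p/2$, so Lemma~\ref{lem:opt} applies. Taking $\zeta=\E N_f$ in \eqref{eq:b} shows that $2g_+b(N)\le\Var N$. With $\eta=\sum_jz_{ij}(P_j-1)$ we obtain
\[
2\av{gh}\le\av{\Var N}-2\av{g\,\E\eta}\le\av{\Var N}+\|\E\eta\|^2+\|g\|^2=\E\|\eta\|^2+\|g\|^2 .
\]
Thus $\|h\|^2-\|h-g\|^2\le\E\|\eta\|^2$. By Minkowski's inequality, $\E\|\eta\|^2$ is at most the right side of \eqref{eq:br2}.

It remains to bound $\|h-g\|^2=\|v\|^2-s^2$. Checking the cases $p\le2$ and $p\ge2$ gives
\[
0\le v\le\tfrac12(p-2)_++s\min(p/2,1).
\]
Since $\min(p/2,1)^2\le p/2$, we get $\|v\|^2\le\frac12\|(p-2)_+\|^2+s^2$, as required. \hfill$\Box$

\subsection{Proofs of Proposition~\ref{prop:pareto} and Theorem~\ref{th:unique}}\label{app:unique}

The function $n\mapsto\log(1+1/n)$ is strictly convex, and $\av N=\sum_jz_{ij}$ in every realization. By Jensen's inequality, a type that plays FS obtains at least its pure-FS payoff, and strictly more unless $N$ is almost surely flat. Its best response does at least as well. In the two-user game, if one user plays FS almost surely in a NE, then all types of both users play FS. In a non-FS NE, therefore, both spectra are non-flat with positive probability. This proves Proposition~\ref{prop:pareto}.

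For Theorem~\ref{th:unique}, let $P$ be any profile, $P'$ the profile of best responses to $P$, and $P''$ the profile of best responses to $P'$. Write $\sigma(P)$ for the vector with entries $\sigma(P_i)$, and similarly for $\tau$ and $\ell$. Square \eqref{eq:br1}, average it and \eqref{eq:br2} over the type of user $i$, and apply Minkowski's inequality. Coordinatewise, this gives
\[
\sqrt{\kappa_K}\,\sigma(P')\le\Gamma\ell(P)\le\Gamma\sigma(P),\qquad \tau(P')\le\Gamma\sigma(P).
\]
Hence $\ell(P')\le\Gamma\sigma(P)$, and
\[
\sigma(P'')\le\kappa_K^{-1/2}\,\Gamma\ell(P')\le\kappa_K^{-1/2}\,\Gamma^2\sigma(P).
\]
Under \eqref{eq:cond}, the nonnegative matrix $\kappa_K^{-1/2}\Gamma^2$ has spectral radius below one. So $\sigma$ tends to zero geometrically along the iteration. At a NE this forces $\sigma(P)=0$, and then the best response of every type is FS. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:exist}}\label{app:exist}

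We first describe best responses to strategies of the form \eqref{eq:two}. Such a strategy is invariant under permutations of sub-bands $2,\dots,K$. By uniqueness, so is the best response to it over all of $\Delta$. This response is thus $1+su$ with $s\in[-1,k]$ for user 1, and $1-tu$ with $t\in[-k,1]$ for user 2.

For a type $(x,z)$ put $c=1+z+\nu$, and define the strictly increasing function
\begin{equation}\label{eq:phi}
\varphi(d)=\frac{d}{(c-d)(c+d/k)}=\frac kK\Bigl(\frac1{c-d}-\frac1{c+d/k}\Bigr),\qquad -kc<d<c .
\end{equation}
The derivatives of the two payoffs in $s$ and $t$ are $1/k$ times
\begin{equation}\label{eq:D}
D_1(s)=\E\,\varphi(zT-s),\qquad D_2(t)=-\E\,\varphi(t-zS).
\end{equation}
Each is decreasing in the user's own action, nonnegative at zero, and nondecreasing in the opponent's strategy. Hence best responses are again of the form \eqref{eq:two}, and they are nondecreasing in the opponent's strategy. If $D_1(s)\ge0$, the best response of user 1 is at least $s$, and similarly for user 2.

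The next lemma is the standard monotone iteration for games with strategic complementarities \cite{vives}. This structure was noted in \cite{adlakha} for two sub-bands and users with no channel knowledge.

\begin{lemma}\label{lem:mono}
Suppose that the best responses $(S^1,T^1)$ to $(S^0,T^0)$ satisfy $S^1\ge S^0$ and $T^1\ge T^0$. Then there is a NE of the form \eqref{eq:two} with $S\ge S^1$ and $T\ge T^1$.
\end{lemma}

\emph{Proof:} The iterated best responses are nondecreasing and bounded, so they converge at every type. For a fixed type the rate is a bounded continuous function of the two spectra. By bounded convergence, the inequalities that define a best response pass to the limit. \hfill$\Box$

To prove the theorem, choose $L$ such that the numbers $\mu_i=\E\min(Z_i,L)$ satisfy $\mu_1\mu_2>1$. Let $\vartheta=(\mu_1\mu_2)^{-1/2}<1$, and choose $\delta\in(0,1)$ with $(1-\delta)^2\ge\vartheta(1+\delta)^2$.

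Suppose that $0\le T\le\delta$, and let $s=\min(k,\vartheta z\E T)$. Then $|zT-s|\le c\delta$, so
\[
D_1(s)\ge\frac{z\E T}{c^2(1+\delta)^2}-\frac{s}{c^2(1-\delta)^2}\ge0 .
\]
The best response of user 1 is thus at least $\min(k,\vartheta z\E T)$. In the same way, if $0\le S\le\delta$, the best response of user 2 is at least $\min(1,\vartheta z\E S)$.

Let $\epsilon_1=\epsilon_0\sqrt{\mu_2}$ and $\epsilon_2=\epsilon_0\sqrt{\mu_1}$, where $\epsilon_0>0$ is so small that $\epsilon_1L,\epsilon_2L\le\delta$. Take
\[
S^0=\epsilon_1\min(Z_1,L),\qquad T^0=\epsilon_2\min(Z_2,L).
\]
Then $\vartheta\E T^0=\epsilon_1$ and $\vartheta\E S^0=\epsilon_2$. Therefore
\[
S^1\ge\min(k,\epsilon_1Z_1)\ge S^0,\qquad T^1\ge\min(1,\epsilon_2Z_2)\ge T^0 .
\]
Lemma~\ref{lem:mono} gives \eqref{eq:lower} with $\epsilon=\min(\epsilon_1,\epsilon_2)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

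It suffices to treat $M=2$, since further users can be given zero cross gains. We use the derivatives \eqref{eq:D}. Types that do not occur are assigned their best responses.

For $K\le3$, take constant SNRs and $Z_1=Z_2=1$. At $S=T=1$ both derivatives vanish, so this is a non-FS NE, and $\rho(\Gamma)^4=1=\kappa_K$.

Let $K\ge4$, so that $r=K^2/k^2<2$. Fix $\nu>0$ and
\[
\beta=\frac{kr}2,\qquad \alpha>K(K+\nu)\Bigl(1-\frac r2\Bigr).
\]
Let $X_1=X_2=1/\nu$, let $Z_1$ be a large constant $z$, and let
\[
Z_2=\begin{cases}1/k&\text{with probability }\alpha/z^2,\\ \beta/(kz)&\text{otherwise.}\end{cases}
\]
We claim that $S=k$, $T=kZ_2$ is a NE. For user 2, $D_2(T)=-\varphi(0)=0$. For user 1, formula \eqref{eq:phi} with $c=1+z+\nu$ gives
\[
z^2D_1(k)=\alpha\,\varphi(z-k)+(z^2-\alpha)\,\varphi(\beta-k)
\ \longrightarrow\ \frac{\alpha k}{K(K+\nu)}-k\Bigl(1-\frac r2\Bigr)>0
\]
as $z\to\infty$. So $s=k$ is the best response for large $z$, and the claim holds. Finally,
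\[
\rho(\Gamma)^4=z^2\,\E Z_2^2\le\frac{\alpha+\beta^2}{k^2}.
\]
For small $\nu$ and $\alpha$ near its lower bound, the right side is arbitrarily close to $r(1-r/2)+r^2/4=\kappa_K$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:nak}}\label{app:nak}

Part (a) follows from Theorem~\ref{th:exist}, since one mean ISR is infinite.

For the other parts, note that $t^{-m_i}\Pr(G_i\le t)$ is bounded and has a positive limit as $t\to0$, and that $G_i'$ has finite moments of all positive orders. Conditioning on $G_i'$ shows that $z^{m_i}\Pr(Z_i\ge z)$ has a positive limit as $z\to\infty$. It also shows that
\begin{equation}\label{eq:tail}
\Pr(Z_i\ge z)\le(\delta/z)^{m_i}\quad(z>0),\qquad \delta=C_0\max(\gamma_1,\gamma_2),
\end{equation}
where $C_0$ depends only on the shape parameters.

\emph{Part (b).} Consider a type with $x\ge1$ and $z\ge2(K+1)$. Suppose that its opponent plays FDM with probability $a$ and FS otherwise. By \eqref{eq:phi} and \eqref{eq:D},
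\begin{align*}
\frac KkD_1(k)&=a\Bigl(\frac1{K+\nu}-\frac1{zK/k+\nu}\Bigr)-(1-a)\Bigl(\frac1{z+\nu}-\frac1{z+\nu+K}\Bigr),\\
\frac KkD_2(1)&=a\Bigl(\frac1{K/k+\nu}-\frac1{zK+\nu}\Bigr)-(1-a)\Bigl(\frac1{z+\nu}-\frac1{z+\nu+K/k}\Bigr).
\end{align*}
Both expressions are at least $a/(2(K+1))-K/z^2$. So FDM is the best response of this type if $az^2\ge2K(K+1)$.

Choose $\theta$ with $m_1/2<\theta<2/m_2$, and put $L_1=L$ and $L_2=L^\theta$. As $L\to\infty$,
\[
L_1^2\Pr(Z_2\ge L_2)\to\infty,\qquad L_2^2\Pr(Z_1\ge L_1)\to\infty .
\]
Fix $L$ so that both quantities exceed $2K(K+1)$ and $L_1,L_2\ge2(K+1)$. For large $\bar p$, these inequalities remain true with $\{Z_i\ge L_i\}$ replaced by $A_i=\{Z_i\ge L_i,\ X_i\ge1\}$. Lemma~\ref{lem:mono} now applies to $S^0=k\mathbf 1_{A_1}$ and $T^0=\mathbf 1_{A_2}$.

\emph{Part (c).} Assume that $m_1\le m_2$ and $\delta\le1$, and let $m=\min(m_1,2)\in(1,2]$. Then $m_2\ge4/m\ge2$. The bound \eqref{eq:tail} remains true when its exponent is lowered, because it is trivial for $z\le\delta$. Thus, for all $z>0$,
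\begin{equation}\label{eq:tails}
\Pr(Z_1\ge z)\le(\delta/z)^m,\qquad
\Pr(Z_2\ge z)\le(\delta/z)^2,\qquad
\Pr(Z_2^{2/m}\ge z)\le(\delta/z)^2 .
\end{equation}
Below, $C$ denotes varying constants that depend only on $K$ and $m$.

Consider any NE, and define
\[
d_i=\max_f|P_{i,f}-1|\le k,\qquad \mu_i=\E d_i,\qquad a_i=\Pr(d_i>1/2).
\]
Take a type of user $i$ with ISR $z$, spectrum $p=1+h$ and opponent $j$. In a sub-band with $p_f>1$, choose $\zeta=z$ in \eqref{eq:b} and split according to whether $d_j\le1/2$. This gives
\[
b_f(N)\le z^2\,\E\frac{(P_{j,f}-1)^2}{1+zP_{j,f}}\le z\mu_j+k^2z^2a_j .
\]
Lemma~\ref{lem:opt} with $g=h$ then gives $\|h\|\le2z\mu_j+k^2z^2a_j$. Hence
\begin{equation}\label{eq:d}
d_i\le C\bigl(Z_i\mu_j+\min(1,Z_i^2a_j)\bigr).
\end{equation}

Let $\Lambda=\max\{\mu_1,\mu_2,a_1^{1/m},a_2^{1/2}\}$. In \eqref{eq:d}, use $\min(1,t)\le t^{1/2}$ for $i=1$ and $\min(1,t)\le t^{1/m}$ for $i=2$. We obtain
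\[
d_1\le C\Lambda Z_1,\qquad d_2\le C\Lambda\bigl(Z_2+Z_2^{2/m}\bigr).
\]
Since $m>1$, the bounds \eqref{eq:tails} now give
\[
\mu_1,\mu_2\le C\delta\Lambda,\qquad a_1\le(C\delta\Lambda)^m,\qquad a_2\le(C\delta\Lambda)^2 .
\]
Therefore $\Lambda\le C\delta\Lambda$. If $\gamma_1,\gamma_2$ are so small that $C\delta<1$, then $\Lambda=0$ and the NE is pure FS. None of the constants depends on $\bar p$. \hfill$\Box$

\end{document}
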